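# Same-Sample Neighborhood Regularization Reduces CATE Risk: A Graph-Adaptive Oracle Inequality and the Price of Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage learners of the conditional average treatment effect (CATE) regress noisy pseudo-outcomes on covariates. Neighborhood Effect-Aware Regularization (NEAR) stabilizes this regression with a graph built from first-stage plug-in estimates. However, its known risk bound is smallest when the regularizer is switched off. We prove a fast-rate oracle inequality in which the graph lowers the estimation error. It holds under the same assumptions and, like the original, simultaneously for all graphs fitted on the training outcomes. The first stage enters the gain only through its rank error $\Delta$. For a well-specified class with entropy $H$ and effects without large gaps, NEAR replaces the usual critical radius by $\Delta$. With a compressed loss, its leading risk term becomes $\inf_t\{t^2+\Delta\sqrt{H(t)/n}\}$, in place of the classical $\inf_t\{t^2+H(t)/n\}$. A matching lower bound shows that this term is the price of building the graph from the outcomes that it smooths.

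## 1 Introduction

A two-stage CATE learner estimates nuisance functions, forms pseudo-outcomes $\widehat Z_i$, and fits them over a class $\mathcal F$. NEAR (Anonymous, 2027) adds a penalty $\lambda\Omega(f)$ that ties together units with similar plug-in effects. Theorem 1 of that paper bounds the population risk $\mathcal R$ of the fit. For fixed envelopes, noise level and confidence, it reads

$$
\mathcal R(\widehat f)+\lambda\Omega(\widehat f)\le\inf_{g\in\mathcal F}\{\mathcal R(g)+\lambda\Omega(g)\}+O\Big(t+\sqrt{\{1+H(t)\}/n}+\zeta_n\Big)+\epsilon_{\rm opt}. \tag{1}
$$

Here $H(t)$ is the uniform entropy at scale $t$, $\zeta_n$ is the fitted-score error, and $\epsilon_{\rm opt}$ is the optimization error.

The right side of (1) is minimized at $\lambda=0$, so the bound records only the cost of regularization. Standard localization would give faster remainders, but they would still not depend on the graph. The obstacle is that the graph is computed from the training outcomes and may align with their noise. Cross-fitting does not remove this dependence, because one graph links all the folds. We therefore ask:

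> *How much can a graph built from the training outcomes reduce out-of-sample CATE risk, if nothing is assumed about the first-stage algorithm?*

**Contributions.**

1. We prove an oracle inequality whose complexity term shrinks with the strength of the graph penalty (Theorem 1). It needs no sample splitting, stability or entropy condition on the first stage.
2. We deduce rates polynomially faster than the minimax regression rate of $\mathcal F$ when the plug-in ranks are accurate (Corollary 1). One rate holds for the unchanged NEAR objective. A sharper one holds for a compressed loss, over an arbitrary class.
3. We show that no estimator improves the sharper rate under polynomial entropy (Theorem 2). Outcome-independent rankings of the same accuracy can allow polynomially smaller risk (Proposition 2).

## 2 Related Work

**Two-stage learning and fast rates.** Orthogonal learners attain the risk of a regression on oracle pseudo-outcomes, up to second-order nuisance error (Foster & Syrgkanis, 2023; Kennedy, 2023). Van der Laan (2026) obtains such rates with in-sample nuisances under Donsker-type conditions. The benchmark in this literature is the squared critical radius of $\mathcal F$. Our bound for an arbitrary graph is of that familiar kind, with leading constant $1+\eta$ as in Lecué & Mendelson (2012). The new part is the reduction below this benchmark.

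**Calibration and ordinal information.** Causal calibration regresses pseudo-outcomes on a fitted score, using held-out or cross-fitted predictions (van der Laan et al., 2023; Whitehouse et al., 2024). Analyses of generated covariates restrict the first-stage class or split the sample (Mammen et al., 2012; Wu et al., 2026).

The closest rates are those of Xu et al. (2018), who study Hölder regression with a supplied ranking. With all points labeled and smoothness $\beta\le1$, they obtain $n^{-2/3}+n^{-2\beta/d}$ up to logarithms for a perfect ranking. A normalized Kendall error $\nu_K$ adds $\sqrt{\nu_K}$ to their upper bound, while their lower bound has a term $\nu_K^2$. The two perfect-ranking terms reappear in our rate. We use a stronger error measure and a no-gap condition, so the models are not nested. Our results concern penalized fits over general classes and the term caused by dependence between ranks and noise.

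**Graph regularization and proof techniques.** Green et al. (2021) analyze Laplacian smoothing on graphs determined by the covariates. The NEAR appendix mentions a stable lower subgraph as a way to handle data dependence, but none of its stated results uses one. Our comparison lemma adapts the path-congestion argument of Diaconis & Saloff-Coste (1993). The compression map is the construction of Cohen et al. (2022). Entropy integrals resembling our design term occur in online regression (Rakhlin & Sridharan, 2014; Daskalakis & Golowich, 2022). Our lower bound uses moment-matched priors, as in Lepski et al. (1999).

## 3 Problem Setup

**Causal framework and risk.** We observe $n\ge2$ i.i.d. triples $(X_i,A_i,Y_i)$ with propensity $e$ and outcome regressions $\mu_0,\mu_1$. Under the usual identification conditions the CATE is $\tau=\mu_1-\mu_0$. We identify a function with its vector of sample values when convenient, and write

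$$
\langle u,v\rangle_n=\frac1n\sum_iu_iv_i,\qquad Q_n(f)=\|f-\tau\|_n^2,\qquad \mathcal R(f)=\mathbb E_X\{f(X)-\tau(X)\}^2 .
$$

**Scores.** Fix $q\in(0,1/2)$ and $d_0\ge0$, and put $\iota(p)=\mathbf 1\{p\ge q\}/(p+d_0)$. The stabilized doubly robust score is

$$
\widehat Z=\widehat\mu_1-\widehat\mu_0+A\,\iota(\widehat e)(Y-\widehat\mu_1)-(1-A)\,\iota(1-\widehat e)(Y-\widehat\mu_0).
$$

Its value at the true nuisances is $Z^0$.

**Graphs and rankings.** A graph is a family of weights $w_{ij}\ge0$, with energy $\Omega(u)=\sum_{i<j}w_{ij}(u_i-u_j)^2$. A ranking is a permutation $r$ of $\{1,\dots,n\}$. Let $r^*$ rank the units by true CATE, with ties broken by index. Unit $i$ *crosses* the cut $s$ if $r_i\wedge r_i^*\le s<r_i\vee r_i^*$. The *rank error* is defined by

$$
\Delta(r)^2=\max_{1\le s<n}\ \frac1{n^2}\sum_{i\text{ crosses }s}|r_i-r_i^*| .
$$

It lies between the root-mean-square and maximal displacements:

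$$
\|r-r^*\|_n/n\ \le\ \Delta(r)\ \le\ \sqrt2\,\max_i|r_i-r_i^*|/n . \tag{2}
$$

The first inequality follows by summing over cuts. For the second, at most $2\max_i|r_i-r_i^*|$ units cross any cut. Strictly increasing distortions of a plug-in leave its rank error unchanged, so even an inconsistent plug-in can have small rank error.

## 4 Method

### 4.1 Neighborhood construction

We use the NEAR graph. Its inputs are plug-in values $\widetilde\tau_i$ and their scale $\sigma_\tau$, equal to $1.4826$ times their median absolute deviation. Each unit selects up to $K$ nearest values within distance $\rho\sigma_\tau$. Mutually selected pairs receive weights proportional to $\exp\{-(\widetilde\tau_i-\widetilde\tau_j)^2/(2\sigma_\tau^2)\}$, normalized to sum to one.

Call this graph *$k$-regular* if $K\le n-2$ is even, the sorted inputs $s_1<\dots<s_n$ are distinct, and

$$
\max_i(s_{i+k}-s_i)<\min_i(s_{i+K/2+1}-s_i),\qquad \max_i(s_{i+k}-s_i)\le(\rho\wedge1)\sigma_\tau . \tag{3}
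$$

This spacing condition can be checked from the data. It can also be enforced by replacing the plug-in values with their ranks. Then $\sigma_\tau\ge n/4$ for $n\ge4$, and (3) holds whenever $K=2k$, $k\le n/4$ and $\rho\ge1$.

### 4.2 Second stage

For $t\ge0$, let $\widehat f\in\mathcal F$ minimize, up to $\epsilon_{\rm opt}$,

$$
\|\Phi_t(f)-\widehat Z\|_n^2+\lambda\Omega(f). \tag{4}
$$

We set $\Phi_0$ to the identity, so **$t=0$ is the original NEAR objective**.

For $t>0$, the compression map $\Phi_t=\mathsf D\circ\mathsf E$ depends only on $\mathcal F$ and the covariates. The encoder $\mathsf E:(\mathbb R^n,\|\cdot\|_n)\to\mathbb R^p$ is 1-Lipschitz, the decoder $\mathsf D$ is 2-Lipschitz, and

$$
p\le C\{H(t)\wedge n\},\qquad \sup_{f\in\mathcal F}\|\Phi_t(f)-f\|_n\le3t . \tag{5}
$$

Such maps always exist (Appendix A.1). If $\mathcal F$ lies within $t$ of a linear space of dimension $O(H(t))$, as a Hölder ball does, least-squares projection onto that space suffices.

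## 5 Plug-in Ranks and CATE Risk

We first compare the fitted graph with a quadratic form that does not depend on the outcomes. We then state the oracle inequality and its consequences. Proofs are in Appendix A.

### 5.1 From rank error to an outcome-independent penalty

A graph *contains the band* $(r,k,\gamma)$, where $1\le k<n$ and $\gamma>0$, if $w_{ij}\ge\gamma/(nk)$ whenever $0<|r_i-r_j|\le k$. Write $h=k/n$.

**Lemma 1 (Bands in NEAR graphs).** *A $k$-regular NEAR graph with plug-in ranking $r$ contains the band $(r,k,2e^{-1/2}k/K)$. Its edges satisfy $|r_i-r_j|\le K$, and its weighted degrees are at most $2e^{1/2}K/(nk)$.*

Let $\phi_0,\dots,\phi_{n-1}$ be the Laplacian eigenvectors of the path that visits the units in the order $r^*$. They are ordered by eigenvalue and orthonormal for $\langle\cdot,\cdot\rangle_n$. Define the seminorm

$$
|u|_J^2=\sum_j(j\wedge J)^2\langle u,\phi_j\rangle_n^2 .
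$$

**Lemma 2 (Graph comparison).** *Suppose a graph contains the band $(r,k,\gamma)$, and let $J=\lceil1/\{h+\Delta(r)\}\rceil$. Then every $u\in\mathbb R^n$ satisfies*

$$
|u|_J\le7\sqrt{\Omega(u)/(\gamma h^2)} .
$$

The left side depends on the fitted graph only through the integer $J\le n$. This allows uniformity over all first stages at logarithmic cost.

### 5.2 Out-of-sample CATE risk

**Assumption 1 (Function class and noise).** *We have $|\tau|\le T$. The fixed class $\mathcal F$ consists of measurable functions bounded by $B$ and is compact in the uniform norm. It has uniform $s$-covers of log cardinality at most $H(s)$, with $H$ nonincreasing. A random vector $\varepsilon$ and a constant $\sigma>0$ satisfy*

$$
\mathbb E[\exp(v^\top\varepsilon)\mid X_1,\dots,X_n]\le\exp(\sigma^2\|v\|_2^2/2),\qquad v\in\mathbb R^n .
$$

Put $\zeta_n=\|\widehat Z-\tau-\varepsilon\|_n$. The assumptions behind (1) imply Assumption 1 with $\varepsilon=Z^0-\tau$ and $\sigma=\nu/q$, where $\nu$ is the conditional sub-Gaussian parameter of $Y-\mu_A(X)$. Indeed, each $\varepsilon_i$ is an independent residual times a multiplier bounded by $1/q$. With this choice, $\zeta_n$ is the quantity in (1).

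Let $M=B+T>0$ and $\ell_n=\log(2n/\alpha)$. Define

$$
\omega_0(\delta)=\frac{\sigma}{\sqrt n}\int_0^\delta\sqrt{H(s)\wedge n}\,ds,\qquad
\omega_t(\delta)=\sigma\delta\sqrt{\frac{H(t)\wedge n}{n}}\quad(t>0),
$$

$$
\varrho_t(\vartheta)=\inf\{s>0:\omega_t(\vartheta s)\le s^2\},\qquad
D_n=\int_0^Ms\min\Big\{1,\frac{H(s)}n\Big\}ds+\frac{(\sigma^2+M^2)\ell_n}{n}.
$$

Thus $\varrho_0(1)$ is the usual critical radius. The *graph complexity* is

$$
\mathcal C_t(w,\lambda)=\min\left\{\varrho_t(1)^2,\ \inf_{(r,k,\gamma)}\left[\varrho_t\Big(\frac{h+\Delta(r)}{b}\Big)^2+\frac{\sigma^2}{nb}\right]\right\},\qquad b=h\sqrt{\gamma\lambda}. \tag{6}
$$

The infimum runs over the bands contained in the graph. It is infinite if there are none or if $\lambda=0$.

**Theorem 1 (Graph-adaptive CATE risk).** *Let Assumption 1 hold, and fix $t\ge0$, $\eta\in(0,1]$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for every score vector $\widehat Z$, every graph, every $\lambda\ge0$ and every $\epsilon_{\rm opt}$-minimizer of (4),*

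$$
\mathcal R(\widehat f)+\lambda\Omega(\widehat f)\le(1+\eta)\inf_{g\in\mathcal F}\{\mathcal R(g)+\lambda\Omega(g)\}
+C_\eta\big\{\mathcal C_t(w,\lambda)+t^2+D_n+\zeta_n^2+\epsilon_{\rm opt}\big\}. \tag{7}
$$

*The constant $C_\eta$ depends only on $\eta$.*

At the cost of the factor $1+\eta$, this improves (1) in two ways.

First, for $t=0$, any graph and any $s>0$,

$$
\mathcal C_0+D_n\lesssim \sigma s+s^2+(\sigma^2+M^2)\{H(s)+\ell_n\}/n .
$$

So $\sqrt{H/n}$ becomes $H/n$, and $\zeta_n$ becomes $\zeta_n^2$.

Second, the graph reduces the complexity. For example, if $t>0$ and the graph contains a band with $h\ge\Delta(r)$, then

$$
\mathcal C_t\le\frac{\sigma^2}{n}\left\{\frac{4H(t)}{\gamma\lambda}+\frac1{h\sqrt{\gamma\lambda}}\right\}.
$$

The entropy is divided by $\lambda$, and the added term is the variance of a one-dimensional smoother. For nonparametric classes, the design term does not cancel this gain. If $H(s)\lesssim s^{-a}$ and $\alpha\ge1/n$, then $D_n\lesssim n^{-2/a}+(\log n)/n$, which is polynomially below the regression rate $n^{-2/(2+a)}$.

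Cross-fitting makes the score error doubly robust, while the graph may still use all the outcomes.

**Proposition 1 (Cross-fitted scores).** *Suppose the residuals are conditionally $\nu$-sub-Gaussian and the nuisances are cross-fitted over $V$ fixed folds. Suppose also that $\widehat e\in[q,1-q]$ and that both outcome-regression errors are bounded by $B_\mu$. Then one can choose $\varepsilon$ with $\sigma^2=V(\nu^2+B_\mu^2)/q^2$ and*

$$
\zeta_n\le q^{-1}\big\|(|\widehat e-e|+d_0)(|\widehat\mu_0-\mu_0|+|\widehat\mu_1-\mu_1|)\big\|_n .
$$

### 5.3 Rates and optimality

To obtain a rate, we must also bound the smoothing cost in (7).

**Assumption 2 (No large gaps).** *We have $\tau\in\mathcal F$, and the quantile function of $\tau(X)$ satisfies $F_\tau^{-1}(v)-F_\tau^{-1}(u)\le L(v-u+\Delta)$ for $0<u<v<1$.*

This holds for every $\Delta\ge0$ if $\tau(X)$ is supported on an interval on which its density is at least $1/L$.

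**Corollary 1 (Risk from rank accuracy).** *Let Assumptions 1 and 2 hold with $\ell_n/n\le\Delta\le1/8$. Fix $t\ge0$ and $c\ge2$, and set*

$$
k=\lceil n\Delta\rceil,\qquad \lambda=\{\omega_t(\Delta)+(\sigma^2/n)^{2/3}\}/\Delta^2 .
$$

*With probability at least $1-2\alpha$, for every $k$-regular NEAR graph with $K\le ck$ and $\Delta(r)\le\Delta$,*

$$
\mathcal R(\widehat f)\le C_{L,c}\big\{t^2+\omega_t(\Delta)+(\sigma^2/n)^{2/3}+D_n+\zeta_n^2+\epsilon_{\rm opt}\big\}. \tag{8}
$$

The classical rate is $\varrho_0(1)^2=\omega_0(\varrho_0(1))$. For the original objective, (8) evaluates the same modulus at $\Delta$. If $H(s)\lesssim s^{-a}$ with $1<a<2$, the sampling error is $\Delta^{1-a/2}n^{-1/2}+n^{-2/3}$. This is below $n^{-2/(2+a)}$ as soon as $\Delta\ll n^{-1/(2+a)}$.

With compression, the leading term is $\inf_{t>0}\{t^2+\sigma\Delta\sqrt{H(t)/n}\}$ for every class. We next show that this cannot be improved.

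An *admissible pair* consists of a law and a ranking rule:

- The law has any covariate distribution, $e=1/2$, outcome regressions bounded by $B$, and 1-sub-Gaussian residuals. It satisfies Assumption 2 with $L=1$.
- The rule is a possibly randomized function of the sample, unknown to the estimator. It returns a ranking with $\Delta(r)\le\Delta$ almost surely under that law.

Let $\mathfrak M_n(\mathcal F,\Delta)=\inf_{\widehat f}\sup\mathbb E\,\mathcal R(\widehat f)$. The supremum is over admissible pairs, and the infimum is over all estimators that observe the sample and $r$.

**Theorem 2 (Optimality).** *Fix $a>1$ and $0<\kappa<\min(1,a/3)$. Put $\Delta=n^{-\kappa}$ and*

$$
\psi_n=\min\Big\{n^{-\frac2{2+a}},\ \ (\Delta^2/n)^{\frac2{4+a}}+n^{-\frac23}+n^{-\frac2a}\Big\}.
$$

*For every class in Assumption 1 with $H(s)\lesssim s^{-a}$, the estimator (4), suitably tuned and with the graph built from ranks, has worst-case risk $O(\psi_n)$. If $\mathcal F$ is the unit $\beta$-Hölder ball on $[0,1]^d$ with $d/\beta=a$, then $\mathfrak M_n(\mathcal F,\Delta)\asymp\psi_n$.*

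The rate stops changing at $\kappa_*=\min\{(1+a)/6,\,2/a\}$, which lies inside the stated range.

**Proposition 2 (Outcome-independent rankings).** *In the setting of Theorem 2, suppose the ranking rule uses only the covariates. Then risk $O(\Delta^2+n^{-2/3}+n^{-2/a})$ is attainable.*

For $1/(2+a)<\kappa<\kappa_*$, this is polynomially smaller than $\psi_n$. The term $(\Delta^2/n)^{2/(4+a)}$ is therefore caused by data reuse. For Lipschitz effects in three dimensions, with $\Delta=n^{-1/2}$ and no score error, the guarantees compare as follows.

| Guarantee | Risk |
|---|---|
| Original bound (1) | $n^{-1/5}$ |
| Minimax regression on oracle pseudo-outcomes, without ranks | $n^{-2/5}$ |
| Corollary 1 with compression, same-sample ranks (optimal) | $n^{-4/7}$ |
| Outcome-independent ranks | $n^{-2/3}$ |

## 6 Conclusion

A neighborhood graph can lower out-of-sample CATE risk even when it is fitted to the training outcomes. Its energy dominates an outcome-independent penalty at a resolution set by the rank error. With a compressed loss, the resulting rate is optimal under polynomial entropy.

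**Limitations and future work.** The improved rates are conditional on accurate ranks, which the first stage must obtain from structure beyond $\mathcal F$. They concern plug-ins whose order is reliable, and a plug-in with equally accurate values can do better on its own. The rates use $K$ of order $n\Delta$, so they do not explain the gains reported for very small $K$. We do not claim that the uncompressed objective is optimal, or that compression is computationally efficient for general classes. The lower bound uses discrete covariate laws. Weighted objectives, such as that of the R-learner, remain open.

## A Proofs and Risk Analysis

We prove the deterministic graph lemmas first, then the upper bounds, and finally the lower bound.

### A.1 Standard tools and the compression map

For a bounded subset $S$ of a Euclidean space with standard Gaussian vector $G$, let $\mathcal W(S)=\mathbb E\sup_{u\in S}\langle G,u\rangle$. We use three results from Vershynin (2018, Chapters 7 and 8).

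- **Talagrand's comparison.** Under Assumption 1, let $S\subset(\mathbb R^n,\|\cdot\|_n)$ be determined by the covariates. With conditional probability at least $1-2e^{-y}$,
$$
\sup_{u,v\in S}\langle\varepsilon,u-v\rangle_n\le C\sigma n^{-1/2}\{\mathcal W(S)+\sqrt y\operatorname{diam}S\}.
$$
- **Sudakov–Fernique.** A $c$-Lipschitz map between Euclidean spaces multiplies $\mathcal W$ by at most $c$.
- **Truncated Dudley bound.** If $S$ lies in an $n$-dimensional ball of radius $\delta$ and has entropy at most $H$, then $\mathcal W(S)\le C\int_0^\delta\sqrt{H(s)\wedge n}\,ds$.

To construct $\Phi_t$, take identity maps if $H(t)>n$. Otherwise, follow Cohen et al. (2022). The Johnson–Lindenstrauss lemma maps the sample vectors of a $t$-cover into $\mathbb R^p$, with $p\le CH(t)$, multiplying each distance by a factor in $[1/2,1]$. Kirszbraun's theorem extends this map and its inverse to the whole spaces with the same Lipschitz constants. The composition is 2-Lipschitz and fixes each center, which gives (5).

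### A.2 Graph comparison

**Proof of Lemma 1.** By the first inequality in (3), at most $K/2$ values on each side of any $s_j$ lie within distance $\max_i(s_{i+k}-s_i)$ of it. By the second, these values are eligible, so all of them are selected. Every pair at rank distance at most $k$ is therefore an edge, with kernel value at least $e^{-1/2}$.

There are at least $nk/2$ such pairs and at most $nK/2$ edges. The normalizing sum thus lies in $[e^{-1/2}nk/2,\ nK/2]$, which gives the band and degree bounds. A $K$-nearest neighbor is at rank distance at most $K$. ∎

**Proof of Lemma 2.** Put $E=\Omega(u)/(\gamma h^2)$ and $y_{r_i}=u_i$. The band condition gives

$$
\mathcal E:=\sum_{0<s'-s\le k}(y_s-y_{s'})^2\le nk\,\Omega(u)/\gamma .
$$

Let $z_s$ be the average of $y_s,\dots,y_{s+k-1}$ for $s\le n-k+1$, and let $z_s=z_{n-k+1}$ for larger $s$. Each averaging window contains $s$, so Jensen's inequality gives

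$$
\|y-z\|_n^2\le2\mathcal E/(nk)\le2h^2E .
$$

The increment $z_{s+1}-z_s$ equals $(y_{s+k}-y_s)/k$ for $s\le n-k$ and vanishes afterwards. Average the inequality

$$
(y_{s+k}-y_s)^2\le2(y_{s'}-y_s)^2+2(y_{s+k}-y_{s'})^2
$$

over $s'=s,\dots,s+k$, and sum over $s$. This yields $\sum_s(y_{s+k}-y_s)^2\le4\mathcal E/k$. Hence

$$
n\sum_s(z_{s+1}-z_s)^2\le4E. \tag{9}
$$

Now move $z$ to the true order by setting $v_i=z_{r_i^*}$. Cauchy–Schwarz, an exchange of sums and (9) give

$$
\frac1n\sum_i(z_{r_i}-z_{r_i^*})^2\le\frac1n\sum_i|r_i-r_i^*|\sum_{s:\ i\text{ crosses }s}(z_{s+1}-z_s)^2\le4\Delta(r)^2E .
$$

Therefore $\|u-v\|_n\le2\{h+\Delta(r)\}\sqrt E$.

The path Laplacian has eigenvalues $4\sin^2\{\pi j/(2n)\}\ge4j^2/n^2$. So (9) implies $\sum_jj^2\langle v,\phi_j\rangle_n^2\le E$. Since $h+\Delta(r)\le2$, we have $J\{h+\Delta(r)\}\le3$, and

$$
|u|_J\le|v|_J+J\|u-v\|_n\le7\sqrt E. \qquad∎
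$$

### A.3 Uniform estimation bounds

Each $\omega_t$ is nondecreasing and concave, with $0\le\omega_t(\delta)\le\sigma\delta$. It is therefore subadditive, and

$$
\omega_t(\vartheta N)\le\varrho_t(\vartheta)\{N+\varrho_t(\vartheta)\}\qquad(N\ge0). \tag{10}
$$

**Lemma 3 (Uniform multiplier bound).** *With probability at least $1-\alpha/2$, the following holds for all integers $1\le J\le n$ and all $R,\Lambda\ge M/n$. Any two members $f,g$ of*

$$
S=\{f\in\mathcal F:\ Q_n(f)\le R^2,\ |f|_J\le\Lambda\}
$$

*satisfy*

$$
\langle\varepsilon,\Phi_t(f)-\Phi_t(g)\rangle_n\le C\sigma R\sqrt{\ell_n/n}+C\min\Big\{\omega_t(R),\ \omega_t(\Lambda/J)+\sigma\sqrt{R\Lambda/n}\Big\}.
$$

*Proof.* Condition on the covariates, fix $(J,R,\Lambda)$ with $S$ nonempty, and pick $g_0\in S$. Let $P$ project onto $\phi_0,\dots,\phi_{J-1}$. Then $S\subset S_0+S_1$, where

$$
S_0=g_0+P(S-g_0),\qquad S_1=(I-P)(S-g_0).
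$$

Every $u\in S_0-g_0$ satisfies $\sum_j(R^{-2}+j^2\Lambda^{-2})\langle u,\phi_j\rangle_n^2\le8$. By Cauchy–Schwarz,

$$
\mathcal W(S_0)^2\le8\sum_{j\ge0}(R^{-2}+j^2\Lambda^{-2})^{-1}\le8R^2+4\pi R\Lambda .
$$

The set $S_1$ lies in the ball of radius $2\Lambda/J$ and has entropy at most $H$.

If $t=0$, use $\mathcal W(S)\le\mathcal W(S_0)+\mathcal W(S_1)$ and Dudley's bound. If $t>0$, every point of $\mathsf E(S)$ is within $2\Lambda/J$ of $\mathsf E(S_0)$ in $\mathbb R^p$. Two applications of Sudakov–Fernique give

$$
\mathcal W(\Phi_t(S))\le2\mathcal W(\mathsf E(S))\le2\mathcal W(S_0)+4\sqrt p\,\Lambda/J .
$$

In both cases,

$$
\sigma n^{-1/2}\mathcal W(\Phi_t(S))\le C\big\{\omega_t(\Lambda/J)+\sigma n^{-1/2}(R+\sqrt{R\Lambda})\big\}.
$$

Since $S$ lies in a ball of radius $R$, the left side is also at most $C\omega_t(R)$. This follows from Dudley's bound if $t=0$, and from $\mathcal W(\mathsf E(S))\le R\sqrt p$ if $t>0$. Moreover $\operatorname{diam}\Phi_t(S)\le4R$.

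Apply Talagrand's comparison with $y=C\ell_n$. Take a union bound over the $n^4$ triples in which $R\le M$ and $\Lambda\le nM$ are multiples of $M/n$. At these upper limits the constraints defining $S$ are vacuous, so larger values are covered. Any other value can be rounded up by a factor of at most two. ∎

**Lemma 4 (Multiscale design bound).** *For $\eta\in(0,1]$, with probability at least $1-\alpha/2$, every $f\in\mathcal F$ satisfies*

$$
\mathcal R(f)\le(1+\eta)Q_n(f)+C_\eta D_n,\qquad Q_n(f)\le(1+\eta)\mathcal R(f)+C_\eta D_n .
$$

*Proof.* Let $c=1+\eta/8$. Consider the $O_\eta(\log n)$ levels $u_j=Mc^{-j}$, $j\ge0$, that exceed $M/(c^2\sqrt n)$. At level $j$, take a cover of radius $\eta u_j/16$. For each center $f_0$, put

$$
U=\{|f_0-\tau|>(1+\eta/16)u_j\}.
$$

If $f_0$ covers $f$, then $\{|f-\tau|>cu_j\}\subset U\subset\{|f-\tau|>u_j\}$.

Let $(P',P'')$ be the population and empirical covariate laws, in either order. Bernstein's inequality and a union bound show that, with the stated probability, all these sets satisfy

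$$
P'(U)\le cP''(U)+C_\eta\{H(\eta u_j/16)+\ell_n\}/n .
$$

Given $u\in[M/\sqrt n,M]$, choose $j$ with $cu_j\le u<c^2u_j$. Because probabilities are at most one,

$$
P'(|f-\tau|>u)\le cP''(|f-\tau|>u/c^2)+C_\eta\big[\min\{1,H(\eta u/32)/n\}+\ell_n/n\big].
$$

Integrate against $2u\,du$. The range $u<M/\sqrt n$ contributes at most $M^2/n$. Changing variables gives $P'(f-\tau)^2\le c^3P''(f-\tau)^2+C_\eta D_n$, and $c^3\le1+\eta$. ∎

**Proof of Theorem 1.** Put $\eta'=\eta/7$. Work on the events of Lemma 3 and of Lemma 4 with $\eta'$. Neither event involves the graph, $\lambda$ or the fit. For any $g\in\mathcal F$, write

$$
\Psi(f)=Q_n(f)+\lambda\Omega(f),\qquad N=\sqrt{\Psi(\widehat f)}+\sqrt{\Psi(g)} .
$$

By (5),

$$
\big|\|\Phi_t(f)-\tau\|_n^2-Q_n(f)\big|\le6t\sqrt{Q_n(f)}+9t^2 .
$$

Also $\|\Phi_t(\widehat f)-\Phi_t(g)\|_n\le2N$. Expanding the approximate optimality of $\widehat f$ therefore gives

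$$
\Psi(\widehat f)-\Psi(g)\le2\langle\varepsilon,\Phi_t(\widehat f)-\Phi_t(g)\rangle_n+(4\zeta_n+6t)N+18t^2+\epsilon_{\rm opt}. \tag{11}
$$

Take $R=N+M/n$. Suppose the graph contains a band and $\lambda>0$. By Lemma 2, both $\widehat f$ and $g$ belong to the set $S$ of Lemma 3 with $\Lambda=7N/b+M/n$. Setting $\vartheta=\{h+\Delta(r)\}/b$, we have

$$
\Lambda/J\le7\vartheta N+M/n,\qquad R\Lambda\le R^2(1+7/b).
$$

Lemma 3 and (10) then bound the inner product in (11) by $Cs(N+s)$, where $s^2=\varrho_t(\vartheta)^2+\sigma^2/(nb)+D_n$. For an arbitrary graph, take $\Lambda=nM$ and use the first branch of Lemma 3. This gives the same bound with $s^2=\varrho_t(1)^2+D_n$.

Minimize over these choices, and put $s_*^2=\mathcal C_t(w,\lambda)+D_n+t^2+\zeta_n^2$. Young's inequality and $N^2\le2\{\Psi(\widehat f)+\Psi(g)\}$ yield

$$
\Psi(\widehat f)-\Psi(g)\le Cs_*(N+s_*)+\epsilon_{\rm opt}\le\frac{\eta'}3\{\Psi(\widehat f)+\Psi(g)\}+C_\eta s_*^2+\epsilon_{\rm opt}.
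$$

Hence $\Psi(\widehat f)\le(1+\eta')\Psi(g)+C_\eta(s_*^2+\epsilon_{\rm opt})$. Apply Lemma 4 to $\widehat f$ and $g$, use $(1+\eta')^3\le1+\eta$, and take the infimum over $g$. ∎

### A.4 Fitted scores and rates

**Proof of Proposition 1.** Let $\varepsilon_i$ be $\widehat Z_i$ minus its conditional mean given all covariates and the folds not containing $i$. Under this conditioning, $\widehat Z_i$ is the sum of three terms: a constant, a function of $A_i$ bounded by $B_\mu/q$, and a residual times a multiplier bounded by $1/q$. Integrating out the residual and applying Hoeffding's lemma gives variance proxy $(\nu^2+B_\mu^2)/q^2$.

Units within a fold are conditionally independent. Hölder's inequality across the $V$ folds multiplies the proxy by $V$. Finally,

$$
\widehat Z-\tau-\varepsilon=\{1-e\,\iota(\widehat e)\}(\widehat\mu_1-\mu_1)-\{1-(1-e)\iota(1-\widehat e)\}(\widehat\mu_0-\mu_0),
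$$

and each factor in braces has magnitude at most $(|\widehat e-e|+d_0)/q$. ∎

**Proof of Corollary 1.** The sorted true effects have the law of $F_\tau^{-1}(U_{(s)})$ for uniform order statistics $U_{(s)}$. The binomial Chernoff bound and a union bound give $U_{(s')}-U_{(s)}\le C(s'-s+\ell_n)/n$ for all $s<s'$, with probability at least $1-\alpha$. Hence, with that probability,

$$
|\tau(X_i)-\tau(X_j)|\le CL\{|r_i^*-r_j^*|/n+\Delta\}\quad\text{for all }i,j. \tag{12}
$$

On an edge, $|r_i^*-r_j^*|\le K+|r_i-r_i^*|+|r_j-r_j^*|$. The weights sum to one, the weighted degrees are $O(1/n)$ by Lemma 1, and $K/n\le2c\Delta$. By (2), it follows that $\Omega(\tau)\le C\Delta^2$.

Put $b_0^2=\lambda\Delta^2=\omega_t(\Delta)+(\sigma^2/n)^{2/3}$. Then $\lambda\Omega(\tau)\le Cb_0^2$. The band of Lemma 1 has $b\asymp b_0$, so $\sigma^2/(nb)\le Cb_0^2$. It also has $\vartheta=\{h+\Delta(r)\}/b\le C'\Delta/b_0$ for some $C'\ge1$. For $s=C'b_0$, concavity gives

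$$
\omega_t(\vartheta s)\le C'^2\omega_t(\Delta)\le s^2 .
$$

Thus $\mathcal C_t\le Cb_0^2$. Apply Theorem 1 with $g=\tau$. ∎

**Proof of the upper bound in Theorem 2.** The score $\widehat Z=2(2A-1)Y$ satisfies Assumption 1 with $\zeta_n=0$ and $\sigma^2=4(1+B^2)$. Take $\alpha=1/n$, so that failure events contribute $O(1/n)$ to the expected risk. Splitting the integral at $n^{-1/a}$ gives $D_n\lesssim n^{-2/a}+(\log n)/n$.

Theorem 1 with $\lambda=0$ and $t=n^{-1/(2+a)}$ gives the first branch of $\psi_n$. Corollary 1 with $t=(\Delta^2/n)^{1/(4+a)}$ gives the second, because $\Delta\sqrt{t^{-a}/n}=t^2$. Hölder balls satisfy the classical entropy bound $H(s)\lesssim s^{-d/\beta}$. ∎

**Proof of Proposition 2.** Use the same score and $\alpha$. Let $P$ average over blocks of $\lceil n^{2/3}\rceil$ consecutive supplied ranks. Given the covariates, $P$ is independent of the noise, so $\mathbb E\|P\varepsilon\|_n^2\lesssim n^{-2/3}$.

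On (12), consider the vector whose $i$th entry is the $r_i$th smallest true effect. By (2), it is within $C\Delta$ of $\tau$ in $\|\cdot\|_n$. It varies by at most $C(n^{-1/3}+\Delta)$ on each block. Thus $\|P\tau-\tau\|_n\lesssim\Delta+n^{-1/3}$.

The element $\widehat f\in\mathcal F$ nearest to $P\widehat Z$ has $Q_n(\widehat f)\le4\|P\widehat Z-\tau\|_n^2$. Lemma 4 finishes the proof. ∎

### A.5 Lower bound in Theorem 2

Below, "with high probability" means with probability tending to one. "Polynomially large" means at least $n^c$ for some $c>0$.

**A family of laws.** For an integer $m\to\infty$, put $N=\lceil m^{a-1}\rceil$, $S=mN\asymp m^a$ and $G=\lceil S^{1/d}\rceil$. Define sites $x_1,\dots,x_S$ as follows. The first coordinate of $x_j$ is $j/S$, and the other coordinates cycle through the grid $\{1/G,\dots,1\}^{d-1}$. Distinct sites are at least $1/G$ apart in the maximum norm. Site $j$ belongs to layer $l_j=\lceil j/N\rceil$.

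For $\theta\in[0,1]^S$, set $v_j=(l_j-1+\theta_j)/m$ and

$$
\tau_\theta(x)=c_0\Big\{x^{(1)}+\sum_j(v_j-j/S)\,\varphi(G(x-x_j))\Big\}.
$$

Here $\varphi$ is a smooth bump supported in $[-1/3,1/3]^d$ with $\varphi(0)=1$. We have $|v_j-j/S|\le1/m$ and $G^\beta\lesssim m$. So $\tau_\theta\in\mathcal F$ for a small constant $c_0\le1/4$, and $\tau_\theta(x_j)=c_0v_j$.

Let $X$ be uniform on the sites and $Y=(A-\frac12)\tau_\theta(X)+\mathcal N(0,1)$. Let $n_j$ be the number of units at site $j$. Given the covariates, a sufficient statistic is

$$
O_j=\chi_j\theta_j+z_j,\qquad \chi_j=c_0\sqrt{n_j}/(2m),\qquad z_j\overset{\rm iid}\sim\mathcal N(0,1),
$$

with dummy noise at empty sites. Rescaling and clipping $\widehat f(x_j)$ gives $\widehat\theta_j\in[0,1]$ such that

$$
\mathcal R(\widehat f)\ge c_0^2m^{-2}\,\mathsf{Err},\qquad \mathsf{Err}=\frac1S\sum_j(\widehat\theta_j-\theta_j)^2\le1 .
$$

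To prove a lower bound of order $m^{-2}$, it suffices to give a prior and ranking rules with $\mathbb E\,\mathsf{Err}\ge c>0$. Admissibility is needed only with high probability. On the exceptional event, substitute an admissible law or the ranking $r^*$, which changes $\mathbb E\,\mathsf{Err}$ by $o(1)$. Units at the same site are always ordered by index.

**Checking Assumption 2.** Suppose the $\theta_j$ are independent with densities at least $1/2$, and $S\Delta$ is polynomially large. Divide $[0,1]$ into equal bins of length $\Delta'\in[\Delta/2,\Delta]$. By Chernoff's bound, with high probability each bin contains at least $S\Delta'/4$ of the $v_j$.

The open interval between their $u$- and $v$-quantiles has mass at most $v-u$. Its length is therefore at most $4(v-u)+2\Delta$. Multiplying by $c_0$ gives Assumption 2 with $L=1$.

**The term $n^{-2/(2+a)}$, for $\kappa\le1/(2+a)$.** Take $m=\lceil3n^{1/(2+a)}\rceil$ and independent uniform $\theta_j$. Then $S\Delta\ge n^{(a-1)/(2+a)}$. Rank the units by site index. With high probability each layer holds at most $2n/m$ units, so (2) gives $\Delta(r)\le2\sqrt2/m\le\Delta$.

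This ranking carries no information about $\theta$. Since $\mathbb E\chi_j^2\le1$, we have $\chi_j\le2$ with probability at least $3/4$. On that event, the Bayes risk for $\theta_j$ is at least its positive value at $\chi_j=2$.

**The term $n^{-2/a}$.** Take $m=\lceil n^{1/a}\rceil$, independent uniform $\theta_j$, and $r=r^*$. Then $S\ge n$ and $S\Delta\ge n^{1-\kappa}$. Each site is empty with probability at least $1/4$, and its parameter is then independent of all observations. So $\mathbb E\,\mathsf{Err}\ge1/48$.

**The term $n^{-2/3}$.** We use order-preserving perturbations, as Xu et al. (2018) do. Take $m=\lceil n^{1/3}\rceil$ and independent random signs $\varsigma_l$. At the $i$th site of layer $l$, set

$$
\theta_j=y+\tfrac12\varsigma_l\min(y,1-y),\qquad y=i/N .
$$

The $v_j$ increase strictly, in steps of at most $3/(2S)$. Since $1/S\le n^{-a/3}\le\Delta$, Assumption 2 holds. The ranking $r=r^*$ does not depend on the signs.

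Flipping one sign moves $\theta$ by at least $c/m$ in mean square. The two sample laws have Kullback–Leibler divergence at most $n/(32m^3)\le1/32$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathbb E\,\mathsf{Err}\ge c$.

**The data-reuse term.** Let $\kappa>1/(2+a)$ and $\upsilon=(1+2\kappa)/(4+a)$, so that the term is $n^{-2\upsilon}$ and $\upsilon>1/(2+a)$. By the previous two cases, we may assume $\upsilon<\min(1/3,1/a)$. For a large constant $C_1$, set

$$
m=\big\lceil(C_1n/\Delta^2)^{1/(4+a)}\big\rceil,\qquad \chi=\frac{\sqrt{n/S}}m,\qquad \delta_0=\frac\chi m\le\frac{\Delta}{\sqrt{C_1}} .
$$

The restrictions on $\upsilon$ make $1/\chi$, $n/S$ and $S\delta_0\asymp\sqrt{nm^{a-4}}$ polynomially large, and hence also $S\Delta$. With high probability all $n_j$ lie in $[n/(2S),2n/S]$, so that $\chi_j\le\chi$. We condition on such covariates.

*Step 1: indistinguishable priors.* Let $\mathsf P_D$ be the Legendre polynomial of degree $D$, which is bounded by one on $[-1,1]$. Choose a fair sign, and draw the $\theta_j$ independently from

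$$
p_\pm(\theta)=1\pm\tfrac12\mathsf P_D(2\theta-1),
$$

with distribution functions $F_\pm$. The two priors have equal moments of order below $D$.

The likelihood ratio of $\mathcal N(\chi_j\theta,1)$ to $\mathcal N(0,1)$ is $\sum_k\mathrm{He}_k(o)(\chi_j\theta)^k/k!$. The Hermite polynomials satisfy $\mathbb E|\mathrm{He}_k(z_j)|\le\sqrt{k!}$. The two laws of $O_j$ are therefore within $\sum_{k\ge D}\chi^k\le2\chi^D$ in total variation. Fix $D$ so large that $S\chi^D\to0$. The two laws of the whole sample then differ by $o(1)$ in total variation.

*Step 2: a ranking that hides the sign.* Let $V_j$ be the posterior distribution function of $\theta_j$, given the sign and the sample, evaluated at the true $\theta_j$. Conditionally on the sign and the sample, the $V_j$ are independent uniforms. Hence $V$ is independent of the pair (sign, sample).

Rank the sites by $\widehat y_j=(l_j-1+V_j)/m$. Every test of the sign based on the sample and $V$ errs with probability at least $1/2-o(1)$.

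Put $W_j=1+|z_j|$. The log-likelihood at site $j$ oscillates by at most $\chi W_j$ on $[0,1]$. The posterior density is thus at least $e^{-\chi W_j}$ times the prior density, and their total variation distance is at most $\chi W_j$. Under the chosen sign,

$$
|V_j-F_\pm(\theta_j)|\le\chi W_j. \tag{13}
$$

*Step 3: the ranking is accurate.* The true order is that of $y_j=\{l_j-1+F_\pm(\theta_j)\}/m$. These variables are independent, uniform on their layers, and independent of the $W_j$. Divide $[0,1]$ into equal bins of length $\delta\in[\delta_0,2\delta_0]$. By (13), $|\widehat y_j-y_j|\le\delta W_j$.

With high probability, every bin contains at least $S\delta/2$ sites and satisfies $\sum_{y_j\in\text{bin}}W_j^6\le CS\delta$. To see this, truncate the $W_j$ at $\log n$ and apply Chernoff's bound, using that $S\delta$ is polynomially large. Summing over bins gives

$$
\sum_j\frac{W_j^6}{(1+|y_j-y|/\delta)^2}\le CS\delta\qquad\text{for every }y\in[0,1]. \tag{14}
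$$

If the two orders disagree on sites $j$ and $j'$, then

$$
1+|y_j-y_{j'}|/\delta\le1+W_j+W_{j'}\le3W_jW_{j'} .
$$

By (14) at $y=y_j$, at most $CW_j^2S\delta$ sites $j'$ satisfy this. Every unit $i$ at site $j$ consequently has

$$
|r_i-r_i^*|\le CW_j^2n\delta. \tag{15}
$$

Fix a cut $s$, and let $y$ be the position of the unit with true rank $s$. If unit $i$ at site $j$ crosses $s$, then $|r_i^*-s|\le|r_i-r_i^*|$. Each bin holds at least $n\delta/4$ units, so (15) implies $1+|y_j-y|/\delta\le CW_j^2$. Using (15) and then (14),

$$
\frac1{n^2}\sum_{i\text{ crosses }s}|r_i-r_i^*|
\le\frac{C\delta}{S}\sum_j\frac{W_j^6}{(1+|y_j-y|/\delta)^2}\le C\delta^2 .
$$

The constants in this step are absolute. Choosing $C_1$ large therefore gives $\Delta(r)\le\Delta$.

*Step 4: accurate estimation would reveal the sign.* Since $p_\pm\ge1/2$, (13) gives $|\theta_j-F_\pm^{-1}(V_j)|\le2\chi W_j$ under the chosen sign. The mean square of these errors tends to zero in probability. By the law of large numbers,

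$$
\frac1S\sum_j\{F_+^{-1}(V_j)-F_-^{-1}(V_j)\}^2\ \longrightarrow\ w^2:=\int_0^1\{F_+^{-1}(u)-F_-^{-1}(u)\}^2du>0 .
$$

Consider the test that selects the sign whose vector $(F_\pm^{-1}(V_j))_j$ is nearer to $\widehat\theta$. Outside an event of probability $o(1)$, it is correct whenever $\mathsf{Err}<w^2/16$. Step 2 then forces $\mathbb E\,\mathsf{Err}\ge w^2/32-o(1)$. This gives a lower bound of order $m^{-2}\asymp(\Delta^2/n)^{2/(4+a)}$.

The first case proves $\mathfrak M_n\gtrsim\psi_n$ for $\kappa\le1/(2+a)$. The other three together prove it for larger $\kappa$. ∎
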